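# Near-Optimal Constraint Selection for Non-Parametric Kernel Learning with Bounded Diagonal

Claude

*Autonomous unpublished manuscript*

## Abstract

*Non-Parametric Kernel Learning* (NPKL) fits a kernel matrix on $N$ points to a pool of must-link and cannot-link constraints. Zhuang, Tsang and Hoi (2011) observed that selecting the constraints around uncertain points works better than selecting at random. We ask how many labels must be read, for the worst pool and the worst labeling, to come within a factor $1+\varepsilon$ of the optimal objective on the whole pool. For *normalized* kernels ($K_{ii}\le1$) with square hinge loss, the answer up to powers of $\log N$ is $\min\{N/\varepsilon^2,N^2\}$ for adaptive selection and $\min\{N/\varepsilon^4,N^2\}$ for non-adaptive selection. Two rounds suffice, and the second round reads only constraints at uncertain points. For normalized kernels with hinge loss there is no such gap: both answers are $\Theta(\min\{N/\varepsilon^2,N^2\})$. Finally, under the weaker bound $K_{ii}\le\kappa$ with $\kappa>1$, the number of labels needed for a finite expected approximation ratio is *exactly* the largest number of edges in an $N$-vertex graph of girth at least $\pi/\arccos(1/\kappa)$.

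**Keywords:** non-parametric kernel learning, pairwise constraints, active learning, adaptivity, lower bounds, girth

## 1. Introduction

The quality of a kernel method depends on its kernel, and the supervision available for choosing one often consists of pairs of points marked as similar or dissimilar. NPKL learns a Positive Semi-Definite (PSD) matrix directly from such pairs (Hoi et al., 2007). The SimpleNPKL algorithms of Zhuang et al. (2011) made this approach fast by adding a constraint $\operatorname{tr}\mathbf K^p\le B$, which reduces each step to an eigen-decomposition.

The same paper proposes *active constraint selection*. One finds the points on which the current kernel is least certain and keeps the constraints that touch them. In the reported experiment this usually beat random selection, and about half of the constraints did as well as all of them. No guarantee was given. It is therefore natural to ask how far selection can go, and whether its advantage over random selection is inherent.

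We answer both questions in the worst case. The original rule aims to save time and may inspect every label. We charge for each label that is read, and evaluate the output on the entire pool. Our contributions are as follows.

1. For normalized kernels with square hinge loss, we give a two-round selector that reads $\tilde O(N/\varepsilon^2)$ labels and a non-adaptive selector that reads $\tilde O(N/\varepsilon^4)$ labels (Theorem 7). Both allow any pool, any labeling and any nonnegative regularizer.

2. We prove that both bounds are optimal up to logarithmic factors, until they reach $N^2$ (Theorems 8 and 9). In particular, at $\varepsilon=N^{-1/4}$ two rounds need $\tilde O(N^{3/2})$ labels, whereas one round needs $\Omega(N^2)$ however its sample is designed.

3. For normalized kernels with hinge loss, we show that $O(N/\varepsilon^2)$ non-adaptive labels suffice (Theorem 3). This matches the adaptive lower bound, so the value of adaptivity depends on the loss.

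4. For $K_{ii}\le\kappa$ with $\kappa>1$, we determine exactly the number of labels needed for a finite expected approximation ratio (Theorem 10). It is superlinear in $N$ for every such $\kappa$. In SimpleNPKL with no diagonal bound, $\Omega(N^2)$ labels can be necessary when $B\ge N^p$ and the loss weight $C$ is large (Corollary 11).

Section 2 reviews related work and tools, and Section 3 sets up the framework. Section 4 presents the selectors for normalized kernels, and Section 5 proves the lower bounds. Section 6 treats larger diagonals. Section 7 concludes.

## 2. Background Review and Related Work

In this section we fix notation, compare with earlier guarantees, and state the results that we use.

### 2.1 Notations

Bold letters denote vectors and matrices. In addition:

- $\mathbf x'$ is the transpose, $\mathbf M^\dagger$ is the pseudo-inverse, $\circ$ is the element-wise product, and $t_+=\max(t,0)$;
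- for a pair $e=(i,j)$, we write $K_e=K_{ij}$ and $\mathbf u_e=\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is a coordinate vector;
- $\mathcal K_\kappa=\{\mathbf K\succeq\mathbf 0:K_{ii}\le\kappa\text{ for all }i\}$;
- $\omega_e$ denotes independent uniform random signs;
- $\tilde O$ hides a fixed power of $\log N$.

### 2.2 Learning from Few Labels

Hoi and Jin (2008) and Zhuang et al. (2011) proposed selection rules for NPKL and evaluated them empirically. Kernel learning with unit diagonal and square loss appears in Li et al. (2008). For normalized kernels, the max-norm bounds of Srebro and Shraibman (2005) imply that $O(N/\varepsilon^2)$ uniform samples from a pool of $m$ pairs give additive error $\varepsilon m$. This gives no relative guarantee when the optimum is much smaller than $m$.

The closest relative guarantees concern clusterings. For the complete pool and a fixed number of clusters, Ailon et al. (2014) obtain ratio $1+\varepsilon$ from $N\,\mathrm{poly}(\log N,1/\varepsilon)$ adaptive labels. We borrow their idea of estimating losses relative to a preliminary solution. Cesa-Bianchi et al. (2012) predict signs on arbitrary graphs from cycles of low load, and compare with the best two-clustering. We use this prediction rule in Section 6.

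A kernel is a much stronger competitor than a clustering. On an $N$-cycle with one cannot-link, every clustering violates a constraint, while a normalized kernel has hinge loss $O(1/N)$ and square hinge loss $O(1/N^3)$.

Active regression also gives relative error (Chen and Price, 2019; Musco et al., 2022). Its label bounds are at least the dimension, which here is $m$. Spectral sparsification (Spielman and Srivastava, 2011; Batson et al., 2012) compresses a signed Laplacian, but applying it requires knowing the signs.

Our proofs use the barrier of Batson et al. (2012), randomized in the spirit of Lee and Sun (2015) and Chen and Price (2019). They also use expander decomposition (Spielman and Teng, 2011), the extrapolation argument of Matoušek (1997), the greedy spanner (Althöfer et al., 1993), and the duality between stretch and congestion (Räcke, 2008).

### 2.3 Tools

Besides standard symmetrization, we use four inequalities.

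- **Contraction** (Ledoux and Talagrand, 1991). If $f_e$ is $c_e$-Lipschitz and $\mathbf t$ ranges over a bounded set, then $\mathbb E\sup_{\mathbf t}\sum\omega_ef_e(t_e)\le\mathbb E\sup_{\mathbf t}\sum\omega_ec_et_e$.
- **Bernstein** (Tropp, 2012). Let $\mathbf X_e$ be independent, centered, symmetric $n\times n$ matrices with $\|\mathbf X_e\|\le a$ and $\|\sum\mathbb E\mathbf X_e^2\|\le v$. Then $\Pr(\|\sum\mathbf X_e\|\ge t)\le2n\exp(-t^2/(2v+2at/3))$.
- **Khintchine** (Tropp, 2016). Fixed symmetric $n\times n$ matrices satisfy $\mathbb E\|\sum\omega_e\mathbf M_e\|^2\le(1+2\lceil\log n\rceil)\|\sum\mathbf M_e^2\|$.
- **Grothendieck** (see Alon and Naor, 2006). For vectors of norm at most one, $|\sum M_{ij}\mathbf v_i'\mathbf w_j|\le2\max_{x_i,y_j=\pm1}\sum M_{ij}x_iy_j$.

## 3. A Framework of Constraint Selection

In this section we define the problem and prepare two ingredients shared by our selectors.

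### 3.1 Formulation

A *pool* $E$ is a simple graph on $N\ge2$ points with $m$ edges. Each edge has a hidden label $T_e\in\{\pm1\}$. A *task* consists of a pool, a nonempty compact set $\mathcal K$ of PSD matrices, and a continuous regularizer $R\ge0$. The objective is
$$
F(\mathbf K)=R(\mathbf K)+H_d(\mathbf K),\qquad H_d(\mathbf K)=\sum_{e\in E}(1-T_eK_e)_+^d ,
$$
where $d=1$ gives hinge loss and $d=2$ gives square hinge loss. Let $\mathbf K^*$ minimize $F$ over $\mathcal K$, and put $F^*=F(\mathbf K^*)$.

After scaling, SimpleNPKL is the case $\mathcal K=\{\mathbf K\succeq\mathbf0:\operatorname{tr}\mathbf K^p\le B\}$ and $R=(d/C)\operatorname{tr}\mathbf{LK}$. Here $\mathbf L$ is the normalized Laplacian of the data, so $\mathbf 0\preceq\mathbf L\preceq2\mathbf I$.

A *selector* is a randomized algorithm that knows the task, reads at most $Q$ labels, and returns $\hat{\mathbf K}\in\mathcal K$. It is *non-adaptive* if it chooses all its pairs before seeing a label. For $0<\varepsilon\le1$, it is *$\varepsilon$-accurate* if, for every labeling, $F(\hat{\mathbf K})\le(1+\varepsilon)F^*$ with probability at least $2/3$.

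For upper bounds it suffices to succeed with probability $3/4$ and to bound the expected number of labels, since we can abort at twelve times that bound.

A task is *normalized* if $\mathcal K\subseteq\mathcal K_1$. Hinge loss is then linear loss plus a constant, and square hinge loss equals square loss. Raising the diagonal to one changes no $K_e$, so we may write $K_e=\mathbf v_i'\mathbf v_j$ with unit vectors.

### 3.2 Pseudo-Labels

For normalized tasks, our selectors construct real pseudo-labels $\tilde T_e$. They then minimize over $\mathcal K$ the surrogate
$$
R(\mathbf K)+\sum_e(1-\tilde T_eK_e)\quad(d=1),\qquad R(\mathbf K)+\sum_e(1-2\tilde T_eK_e+K_e^2)\quad(d=2).\tag{1}
$$
This problem is convex whenever $\mathcal K$ and $R$ are. The surrogate equals $F(\mathbf K)-d\sum(\tilde T_e-T_e)K_e$, so its minimizer satisfies
$$
F(\hat{\mathbf K})-F^*\le d\sum_e(\tilde T_e-T_e)(\hat K_e-K_e^*).\tag{2}
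$$
If the right side is at most $\frac\varepsilon2F(\hat{\mathbf K})$, then $F(\hat{\mathbf K})\le(1+\varepsilon)F^*$.

### 3.3 A Pilot Kernel

**Lemma 1** *On any pool with $n$ points, $8n$ non-adaptive labels suffice to compute $\mathbf P\succeq\mathbf0$ with unit diagonal such that $\mathbb EH_1(\mathbf P)\le7H_1(\mathbf K)$ for every $\mathbf K\in\mathcal K_1$.*

**Proof** Let $\boldsymbol\Lambda=\sum\mathbf u_e\mathbf u_e'$ have rank $r$. We first construct random weights $w_e\ge0$, at most $8r$ of them nonzero, with
$$
\sum w_e\mathbf u_e\mathbf u_e'\succeq\boldsymbol\Lambda,\qquad\mathbb Ew_e\le3.\tag{3}
$$
Work in the range of $\boldsymbol\Lambda$ and put $\mathbf a_e=(\boldsymbol\Lambda^\dagger)^{1/2}\mathbf u_e$, so that $\sum\mathbf a_e\mathbf a_e'=\mathbf I$. Start with $\mathbf M=4r\mathbf I$ and $\mathbf w=\mathbf 0$. We maintain $\mathbf M\succ\mathbf0$ and $\operatorname{tr}\mathbf M^{-1}\le1/4$.

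In one step, set $\mathbf W=\mathbf M-\mathbf I$. Since $\mathbf M\succeq4\mathbf I$, we have $\operatorname{tr}\mathbf W^{-1}\le1/3$. Hence the numbers
$$
\gamma_e=\frac{\mathbf a_e'\mathbf W^{-2}\mathbf a_e}{\operatorname{tr}\mathbf W^{-2}}-\mathbf a_e'\mathbf W^{-1}\mathbf a_e
$$
sum to at least $2/3$. Draw $e$ with probability proportional to $(\gamma_e)_+$, add $1/(4r\gamma_e)$ to $w_e$, and replace $\mathbf M$ by $\mathbf W+\mathbf a_e\mathbf a_e'/\gamma_e$.

By the Sherman–Morrison formula, the new inverse has trace $\operatorname{tr}\mathbf W^{-1}-\operatorname{tr}\mathbf W^{-2}\le\operatorname{tr}(\mathbf W+\mathbf I)^{-1}$, so the invariant holds. Each weight grows by at most $3/(8r)$ in expectation. After $8r$ steps, $\mathbf M=4r(\sum w_e\mathbf a_e\mathbf a_e'-\mathbf I)\succ\mathbf0$. This proves (3).

Read the labels with $w_e>0$, and let $\mathbf P$ minimize $\sum w_e(1-T_eP_e)$ over PSD matrices with unit diagonal. We may assume that $\mathbf K$ has unit diagonal. For $x,y\in[-1,1]$,
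$$
1-x\le(1-y)+(1-xy),\qquad1-xy\le(1-x)+(1-y).
$$
Take $x=T_eP_e$ and $y=T_eK_e$. Then $1-xy=\frac12\mathbf u_e'(\mathbf P\circ\mathbf K)\mathbf u_e$, in which the label has cancelled. Since $\mathbf P\circ\mathbf K\succeq\mathbf0$, (3) and the optimality of $\mathbf P$ give
$$
H_1(\mathbf P)\le H_1(\mathbf K)+\sum w_e(1-P_eK_e)\le H_1(\mathbf K)+2\sum w_e(1-T_eK_e).
$$
Taking expectations completes the proof. ■

## 4. Constraint Selection for Normalized Kernels

In this section we present the selectors, beginning with the simpler loss.

### 4.1 Selection with Hinge Loss

Let $\rho_e=\mathbf u_e'\boldsymbol\Lambda^\dagger\mathbf u_e$ be the effective resistance of $e$ in the pool, so that $\sum\rho_e\le N$. Define the signed Laplacian by $\mathbf x'\boldsymbol\Lambda_T\mathbf x=\sum_e(x_i-T_ex_j)^2$. The resistances do not depend on the labels, yet they control every signed Laplacian in the following sense.

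**Lemma 2** *For every labeling and every $e=(i,j)\in E$, there is $\sigma_e\in\{\pm1\}$ such that $(x_i-\sigma_ex_j)^2\le2\rho_e\,\mathbf x'\boldsymbol\Lambda_T\mathbf x$ for all $\mathbf x$.*

**Proof** Put $\mathbf a_\pm=\mathbf e_i\pm\mathbf e_j$. For every $\mathbf x$, with absolute values taken element-wise,
$$
\min_\pm(\mathbf a_\pm'\mathbf x)^2=(|x_i|-|x_j|)^2\le\rho_e|\mathbf x|'\boldsymbol\Lambda|\mathbf x|\le\rho_e\mathbf x'\boldsymbol\Lambda_T\mathbf x.\tag{4}
$$
Suppose that both signs fail. For small $\mu>0$, the matrix $\mathbf M=\boldsymbol\Lambda_T+\mu\mathbf I$ then satisfies $\mathbf a_\pm'\mathbf M^{-1}\mathbf a_\pm>2\rho_e$. Choose multiples $\mathbf z_\pm$ of $\mathbf M^{-1}\mathbf a_\pm$ with $\mathbf z_\pm'\mathbf M\mathbf z_\pm=1$ and $c=\mathbf z_+'\mathbf M\mathbf z_-\ge0$. For $\mathbf x=\mathbf z_++\mathbf z_-$ and both signs,
$$
(\mathbf a_\pm'\mathbf x)^2>2\rho_e(1+c)^2\ge\rho_e\mathbf x'\mathbf M\mathbf x.
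$$
This contradicts (4). ■

**Theorem 3** *Every normalized task with hinge loss has an $\varepsilon$-accurate non-adaptive selector that reads $O(N/\varepsilon^2)$ labels.*

**Proof** Compute $\mathbf P$ by Lemma 1. Independently, read each $e$ with probability $\pi_e=\min(1,\nu\rho_e)$, where $\nu$ is chosen below, and let $\xi_e$ indicate this event. Minimize (1) with
$$
\tilde T_e=P_e+\xi_e(T_e-P_e)/\pi_e.
$$
The expected number of labels is at most $(8+\nu)N$.

Given $\mathbf P$, the errors $\eta_e=\tilde T_e-T_e$ are independent and centered. Since $(T_e-P_e)^2\le2(1-T_eP_e)$,
$$
\mathbb E\sum\rho_e\eta_e^2\le2\,\mathbb EH_1(\mathbf P)/\nu\le14F^*/\nu.\tag{5}
$$
If $F^*=0$, the errors vanish and we are done. Otherwise, for $\tau\ge F^*$ define
$$
S(\tau)=\sup_{\mathbf K\in\mathcal K,\ F(\mathbf K)\le\tau}\ \sum\eta_e(K_e-K_e^*)\ge0.
$$

Take $\sigma_e$ from Lemma 2, and put $\mathbf a_e=\mathbf e_i-\sigma_e\mathbf e_j$ and $\Delta_e=\|\mathbf v_i-\sigma_e\mathbf v_j\|$. The entry $K_e=\sigma_e(1-\Delta_e^2/2)$ is a 2-Lipschitz function of $\Delta_e\in[0,2]$. Symmetrization and contraction give
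$$
\mathbb ES(\tau)\le4\,\mathbb E\sup_{F(\mathbf K)\le\tau}\sum\omega_e|\eta_e|\Delta_e.
$$
For a standard Gaussian vector $\mathbf g$, set $x_i=\mathbf g'\mathbf v_i$. Then $\Delta_e=\sqrt{\pi/2}\;\mathbb E_{\mathbf g}|\mathbf a_e'\mathbf x|$ and $\mathbb E_{\mathbf g}\mathbf x'\boldsymbol\Lambda_T\mathbf x=2H_1(\mathbf K)\le2\tau$. By homogeneity, the last supremum is at most $\sqrt{\pi\tau}\,Z$, where
$$
Z=\sup_{\mathbf x'\boldsymbol\Lambda_T\mathbf x\le1}\sum\omega_e|\eta_e|\,|\mathbf a_e'\mathbf x|\ge0.
$$
By Lemma 2, $\mathbf a_e$ lies in the range of $\boldsymbol\Lambda_T$ and $\mathbf a_e'\boldsymbol\Lambda_T^\dagger\mathbf a_e\le2\rho_e$. A second contraction therefore gives
$$
\mathbb E_\omega Z\le\mathbb E_\omega\Big\|\sum\omega_e|\eta_e|(\boldsymbol\Lambda_T^\dagger)^{1/2}\mathbf a_e\Big\|\le\Big(2\sum\rho_e\eta_e^2\Big)^{1/2}.
$$
With (5), this shows $\mathbb ES(\tau)=O(\sqrt{\tau F^*/\nu})$. Splitting $\mathcal K$ according to the value of $F$, we obtain
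$$
\mathbb E\sup_{\mathbf K\in\mathcal K}\frac{\sum\eta_e(K_e-K_e^*)}{F(\mathbf K)}\le\sum_{l\ge0}\frac{\mathbb ES(2^{l+1}F^*)}{2^lF^*}=O(\nu^{-1/2}).
$$
Take $\nu$ to be a large constant times $\varepsilon^{-2}$. Markov's inequality and (2) finish the proof. ■

### 4.2 Selection with Square Hinge Loss

Square hinge loss is of fourth order in the distances between the vectors, so small movements are almost free. We handle this by splitting the pool into well-connected pieces and fitting a two-clustering to each. It then remains to estimate which constraints these clusterings violate.

#### 4.2.1 Decomposing the Pool

**Lemma 4** *The edges of any pool can be partitioned into pieces with the following properties. Each piece is a graph on $n\le2N$ vertices, which are copies of data points, and has maximum degree at most $D\le N$. The values $n$ and $D$ depend on the piece, and the sum of all $n$ is $O(N\log N)$. For some $A=O(\log^4N)$, all vectors $\mathbf z_i$ on a piece, with mean $\bar{\mathbf z}$, satisfy*
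$$
D\sum_i\|\mathbf z_i-\bar{\mathbf z}\|^4\le A\sum_e\|\mathbf z_i-\mathbf z_j\|^4.\tag{6}
$$

**Proof** Put $\phi=1/(12\log_2(2N))$. Suppose that $m'\ge N$ edges remain, and let $D=\lceil2m'/N\rceil\le3m'/N$. Split each point into $\lceil\deg/D\rceil$ copies of degree at most $D$. This gives at most $2N$ vertices, which initially form one part.

Whenever a part $V$ has a subset $S$ with $|S|\le|V|/2$ and fewer than $\phi D|S|$ edges to $V\setminus S$, split it there. A vertex is on the smaller side at most $\log_2(2N)$ times. So at most $2N\phi D\log_2(2N)\le m'/2$ edges are cut.

Keep the final parts as pieces, and repeat the construction on the cut edges. After $O(\log N)$ repetitions fewer than $N$ edges remain. Each of these becomes a piece with $D=1$.

To prove (6), first take reals $x_i$ with median zero and put $f_i=\operatorname{sign}(x_i)x_i^4$. Integrate the expansion bound over the level sets of $f$, and then apply Hölder's inequality:
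$$
\begin{aligned}
\phi D\sum_ix_i^4&\le\sum_e|f_i-f_j|\le2\sum_e|x_i-x_j|(|x_i|^3+|x_j|^3)\\
&\le2\Big(2\sum_e(x_i-x_j)^4\Big)^{1/4}\Big(D\sum_ix_i^4\Big)^{3/4}.
\end{aligned}
$$
Thus $D\sum x_i^4\le32\phi^{-4}\sum_e(x_i-x_j)^4$. Centering at the mean costs a factor of at most 16. Apply this to $x_i=\mathbf g'\mathbf z_i$ and average over a Gaussian $\mathbf g$. This gives (6) with $A=512\phi^{-4}$. ■

A kernel on the data induces one on each piece, by giving all copies of a point the same vector. A sign vector $\mathbf s$ *violates* $e=(i,j)$ if $T_e\ne s_is_j$.

**Lemma 5** *On a piece, $8n$ non-adaptive labels suffice to compute signs $\mathbf s$ whose number $\beta$ of violated edges satisfies $\mathbb E\beta=O(A^2)H_2(\mathbf K)$ for every $\mathbf K\in\mathcal K_1$. Here the loss is summed over the piece.*

**Proof** We first round any unit vectors $\mathbf v_i$ of square loss $H$ to signs with $O(A)H$ violations, without reading labels. Put $\mathbf z_i=\mathbf v_i\otimes\mathbf v_i$, so that
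$$
\|\mathbf z_i-\mathbf z_j\|^2=2-2(\mathbf v_i'\mathbf v_j)^2\le4(1-T_e\mathbf v_i'\mathbf v_j).
$$
Let $\mathbf z_o$ be closest to $\bar{\mathbf z}$, and choose $s_i$ with $s_i\mathbf v_i'\mathbf v_o\ge0$. Then $\|s_i\mathbf v_i-\mathbf v_o\|\le\|\mathbf z_i-\mathbf z_o\|\le2\|\mathbf z_i-\bar{\mathbf z}\|$. By (6), $D\sum\|s_i\mathbf v_i-\mathbf v_o\|^4\le256AH$.

On a violated edge, the triangle inequality gives
$$
2\le\|s_i\mathbf v_i-\mathbf v_o\|+\|s_j\mathbf v_j-\mathbf v_o\|+\|\mathbf v_i-T_e\mathbf v_j\|.
$$
Taking fourth powers and summing bounds the number of violations by $O(A)H$.

Rounding $\mathbf K$ shows that some rank-one kernel has hinge loss $O(A)H_2(\mathbf K)$. Lemma 1, applied to the piece, therefore gives $\mathbb EH_2(\mathbf P)\le2\,\mathbb EH_1(\mathbf P)=O(A)H_2(\mathbf K)$. We obtain $\mathbf s$ by rounding $\mathbf P$. ■

#### 4.2.2 Estimating the Violations

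Fix a piece and its signs. Let $r_e\in\{0,1\}$ indicate a violation, and put $\beta=\sum r_e$ and $\beta_i=\sum_{e\ni i}r_e$. We measure estimation error by
$$
\|\boldsymbol\eta\|_\diamond=\sup\Big\{\Big|\sum_e\eta_e\|\mathbf y_i-\mathbf y_j\|^2\Big|:\sum_i\|\mathbf y_i\|^4\le1\Big\}.
$$
By the Cauchy–Schwarz inequality,
$$
-\operatorname{diag}(\mathbf h)\preceq\sum\eta_e\mathbf u_e\mathbf u_e'\preceq\operatorname{diag}(\mathbf h)\quad\Longrightarrow\quad\|\boldsymbol\eta\|_\diamond\le\|\mathbf h\|_2.\tag{7}
$$
We also use $\mathbf u_e\mathbf u_e'\preceq2(\mathbf e_i\mathbf e_i'+\mathbf e_j\mathbf e_j')$ repeatedly.

Algorithm 1 calls a point uncertain if many of its constraints appear to be violated. Its second round samples only at such points, which is a randomized form of the idea of Zhuang et al. (2011).

---

**Algorithm 1** Two-round selection on one piece.

**Input:** $\delta\in(0,1]$. Set $\theta=\delta^2D$ and $\lambda=c_0\log N$ for a large constant $c_0$.

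**Output:** An estimate $\tilde{\mathbf r}$ of $\mathbf r$.

1. If $\theta\le\lambda$, read all labels and return $\mathbf r$.
2. Read each edge independently with probability $\lambda/\theta$. Let $\hat\beta_i$ be $\theta/\lambda$ times the number of violations seen at $i$.
3. Let $U=\{i:\hat\beta_i\ge2\theta\}$. Put $q_i=\hat\beta_i$ on $U$ and $q_i=0$ elsewhere, and let $\bar q=\frac1n\sum q_i$.
4. Independently read each edge touching $U$ with probability $\pi_e=\min\{1,\ \lambda(\bar q+q_i+q_j)/(\theta\bar q)\}$.
5. Return $\tilde r_e=r_e/\pi_e$ on the edges read in step 4, and $\tilde r_e=0$ elsewhere.

---

**Lemma 6** *For $\delta\in(0,1]$, each of the following achieves $\mathbb E\|\tilde{\mathbf r}-\mathbf r\|_\diamond^2=O(\delta^2D\beta)$:*

*(a) Algorithm 1, with $O(n\lambda/\delta^2)$ labels in expectation;*

*(b) uniform sampling, with $O(n\lambda^2/\delta^4)$ labels in expectation.*

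**Proof** (a) The label bound holds because there are at most $nD/2$ edges and $\sum_e(q_i+q_j)\le Dn\bar q$. For the error bound, assume $\theta>\lambda$.

By the scalar Bernstein inequality, except with probability $N^{-3}$, every $i$ satisfies $|\hat\beta_i-\beta_i|\le(\beta_i+\theta)/2$. Fix such an outcome of step 2. Then
$$
q_i/2\le\beta_i\le5q_i/2\quad(i\in U),\qquad\beta_i\le5\theta\quad(i\notin U).\tag{8}
$$

The edges that avoid $U$ have error $-r_e$. Apply (7) with $h_i=2\beta_i$ outside $U$ and $h_i=0$ on $U$. Their contribution has squared norm at most $4\sum_{i\notin U}\beta_i^2\le40\theta\beta$.

Next consider the edges that touch $U$ and have $\pi_e<1$. Let $\xi_e$ indicate selection in step 4, and put
$$
\mathbf X_e=(\xi_e/\pi_e-1)r_e\mathbf u_e\mathbf u_e',\qquad h=\sqrt{\theta\bar q}.
$$
Since $q_i+q_j\ge2\theta$,
$$
\|\mathbf X_e\|\le\frac{2\theta\bar q}{\lambda(\bar q+2\theta)}\le\frac h\lambda.
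$$
By (8), either endpoint $i$ of such an edge satisfies $\beta_i\le\frac52(q_i+q_j)$. So when $r_e=1$ we have $1/\pi_e\le5h^2/(2\lambda\beta_i)$. Summing over these edges,
$$
\sum\mathbb E\mathbf X_e^2\preceq4\operatorname{diag}\Big(\sum_{e\ni i}r_e/\pi_e\Big)\preceq\frac{10h^2}\lambda\mathbf I.
$$
The matrix Bernstein inequality gives $\|\sum\mathbf X_e\|\le h$, except with probability $2ne^{-\lambda/21}\le N^{-3}$. By (7) and (8), this contribution has squared norm at most $nh^2=\theta\sum q_i\le4\theta\beta$.

On the exceptional events we still have $|\tilde r_e-r_e|\le\theta r_e$. The squared norm is then at most $(4\theta\beta)^2\le16N^3\theta\beta$, which adds $O(\theta\beta)$ to the expectation.

(b) Read each edge independently with probability $\pi_0=\min\{1,\lambda^2/(\delta^4D)\}$, and set $\tilde r_e=\xi_er_e/\pi_0$. The label bound is immediate, and we may assume $\pi_0<1$. Symmetrization gives
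$$
\mathbb E\|\tilde{\mathbf r}-\mathbf r\|_\diamond^2\le4\pi_0^{-2}\,\mathbb E\|(\omega_e\xi_er_e)_e\|_\diamond^2.
$$
Condition on the sample. Put $k_i=\sum_{e\ni i}\xi_er_e$ and $k=\max k_i$, and discard the vertices with $k_i=0$. Let $\mathbf W=\operatorname{diag}(\sqrt{k_i})$. For each sampled violation, let $\mathbf M_e=\mathbf W^{-1/2}\mathbf u_e\mathbf u_e'\mathbf W^{-1/2}$.

We have $\|\mathbf M_e\|\le2$, so $\sum\mathbf M_e^2\preceq2\sum\mathbf M_e\preceq4\sqrt k\,\mathbf I$. Apply (7) with $h_i=\|\sum\omega_e\mathbf M_e\|\sqrt{k_i}$, and then the Khintchine inequality:
$$
\mathbb E_\omega\|(\omega_e\xi_er_e)_e\|_\diamond^2=O\Big(\lambda\sqrt k\sum_ik_i\Big).
$$
Moreover, $\mathbb Ek\le\log\sum_i\mathbb E\exp(k_i)\le\log n+2\pi_0D=O(\pi_0D)$. Forcing one edge into the sample increases $k$ by at most one, so
$$
\mathbb E\Big[\sqrt k\sum_ik_i\Big]\le2\pi_0\beta\sqrt{1+\mathbb Ek}.
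$$
The expected squared error is therefore $O(\lambda\beta\sqrt{D/\pi_0})=O(\delta^2D\beta)$. ■

#### 4.2.3 Combining the Pieces

**Theorem 7** *Every normalized task with square hinge loss has an $\varepsilon$-accurate two-round selector that reads $\tilde O(N/\varepsilon^2)$ labels. It also has an $\varepsilon$-accurate non-adaptive selector that reads $\tilde O(N/\varepsilon^4)$ labels.*

**Proof** On each piece, apply Lemma 5 and, with independent randomness, Lemma 6. The pairs chosen in steps 1 and 2 of Algorithm 1, and in Lemma 6(b), do not depend on $\mathbf s$. They can therefore be read in the same round as those of Lemma 5. Minimize (1) with $\tilde T_e=s_is_j(1-2\tilde r_e)$.

Index the pieces by $a$, and put
$$
Y=\sum_a\beta^{(a)},\qquad X=\sum_a\|\tilde{\mathbf r}^{(a)}-\mathbf r^{(a)}\|_\diamond^2/D^{(a)}.
$$
By the two lemmas and Markov's inequality, with probability at least $3/4$ we have both $Y=O(A^2F^*)$ and $X=O(\delta^2A^2F^*)$.

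Take any $\mathbf K\in\mathcal K$. On a piece, let $\mathbf y_i$ be $s_i\mathbf v_i$ minus the mean of these vectors. Then
$$
(\tilde T_e-T_e)K_e=-2(\tilde r_e-r_e)+(\tilde r_e-r_e)\|\mathbf y_i-\mathbf y_j\|^2.
$$
The first term does not depend on $\mathbf K$, so it cancels in (2).

For the second term, $\|\mathbf y_i-\mathbf y_j\|^4$ equals $4(1-T_eK_e)^2$ if $r_e=0$, and is at most 16 otherwise. Apply (6) on each piece and the Cauchy–Schwarz inequality across pieces:
$$
\Big|\sum_{e\in E}(\tilde r_e-r_e)\|\mathbf y_i-\mathbf y_j\|^2\Big|\le\sqrt{XA\,(4F(\mathbf K)+16Y)}=O(\delta A^{5/2})F(\mathbf K).
$$
This holds for all $\mathbf K$ simultaneously, including $\hat{\mathbf K}$ and $\mathbf K^*$. Take $\delta$ to be a small constant times $\varepsilon A^{-5/2}$ and apply (2). Summing the label bounds over the pieces gives $O(N\varepsilon^{-2}\log^{22}N)$ and $O(N\varepsilon^{-4}\log^{43}N)$, respectively. ■

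## 5. Lower Bounds for Normalized Kernels

In this section we show that the powers of $N$ and $\varepsilon$ above cannot be improved. Throughout, $N$ is at least a large absolute constant and $\varepsilon$ is at most a small one.

Both bounds hold for every regularizer with $0\le R\le1$. They therefore apply to SimpleNPKL with the added constraint $K_{ii}\le1$, for any Laplacian, any $C\ge4N$ and a suitable $B$.

### 5.1 Adaptive Selection

**Theorem 8** *For either loss and $\mathcal K=\mathcal K_1$, there is a pool on which every $\varepsilon$-accurate selector has $Q=\Omega(\min\{N/\varepsilon^2,N^2\})$.*

**Proof** Let $k=\min\{\lfloor(2\varepsilon)^{-2}\rfloor,\lfloor N/2\rfloor\}$. Take the complete bipartite pool with sides $k$ and $N-k$, and independent uniform labels.

Assign $\mathbf e_i$ to left point $i$, and $k^{-1/2}\sum_iT_{ij}\mathbf e_i$ to right point $j$. Then $T_eK_e=k^{-1/2}$ on every edge, so $F^*\le1+m(1-k^{-1/2})$. Put $\Gamma=\sum T_e\hat K_e$. Since $F(\hat{\mathbf K})\ge m-d\Gamma$, success implies
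$$
|\Gamma|\ge\frac m{4\sqrt k}-1\ge\frac14\sqrt{mN/2}-1.
$$

Given the selector's randomness and the labels it read, the other labels are independent and uniform. Their contribution to $\Gamma$ has expected absolute value at most $\sqrt m$.

For fixed $\mathbf x\in\{\pm1\}^N$, the sum of $T_ex_ix_j$ over the edges read is a martingale with at most $Q$ increments of size one. The expected maximum of these $2^N$ sums is thus at most $\sqrt{2QN\log2}$. By Grothendieck's inequality,
$$
\mathbb E|\Gamma|\le3\sqrt{QN}+\sqrt m.
$$
Success with probability $2/3$ now forces $Q=\Omega(m)=\Omega(Nk)$. ■

### 5.2 Non-Adaptive Selection

The next construction hides a few outliers. The Frobenius constraint of SimpleNPKL forces the other vectors to shrink, which leaves them room to tilt towards or away from an outlier at almost no cost. To use this room, a selector must know a constant fraction of the labels at the outliers.

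**Theorem 9** *For square hinge loss, there are a pool and a value $B$ such that, with $\mathcal K=\{\mathbf K\in\mathcal K_1:\operatorname{tr}\mathbf K^2\le B\}$, every $\varepsilon$-accurate non-adaptive selector has $Q=\Omega(\min\{N/\varepsilon^4,N^2\})$.*

**Proof** Let $k=\min\{\lfloor(2\varepsilon)^{-4}\rfloor,\lfloor(N-1)/2\rfloor\}$ and $t=k^{-1/4}$. Then $k$ is large and $\varepsilon\le t/2$. The pool consists of $n=\lfloor N/(2k+1)\rfloor$ disjoint complete bipartite blocks, each with $k+1$ left and $k$ right points. Thus $m=nk(k+1)=\Omega(Nk)$. Set
$$
B=n\big(4k^2(1-t^2)^2+5k\big).
$$
In each block, choose a uniformly random left point $o$ as the outlier, and give its $k$ edges independent uniform labels. The other points and edges of the block are called *ordinary*. Ordinary edges have label $+1$.

*A good kernel.* Use orthogonal planes for different blocks, and the zero vector for unused points. In a plane with orthonormal basis $\mathbf c,\mathbf z$, assign

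- $\mathbf z$ to the outlier;
- $\sqrt{1-t^2}\,\mathbf c$ to each ordinary left point;
- $\sqrt{1-t^2}\,\mathbf c+tT_{oj}\mathbf z$ to right point $j$.

With $S=\sum_jT_{oj}$, the block contributes
$$
4k^2(1-t^2)^2+2t^2(1-t^2)S^2+(\sqrt k+1)^2
$$
to $\operatorname{tr}\mathbf K^2$. The middle term has mean at most $2\sqrt k$, and the last is at most $4k$. By Markov's inequality, the kernel is feasible except with probability $2/\sqrt k$.

Its loss per block is $k^2t^4+k(1-t)^2=2k-2k^{3/4}+\sqrt k$. If it is feasible and the selector succeeds, then
$$
F(\hat{\mathbf K})\le1+n(2k-k^{3/4}+\sqrt k)\le2nk.\tag{9}
$$

*The ordinary edges leave little to gain.* Write $\hat K_{ij}=\mathbf v_i'\mathbf v_j$ for all $i,j$, where $\|\mathbf v_i\|\le1$. Let $\mu_a$ be the mean of $\hat K_e$ on the ordinary edges of block $a$. Let $\mathbf x_a$ be the unit vector that is uniform on its $2k$ ordinary points.

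The inequality $\|\mathbf v+\mathbf w\|^2\ge4\mathbf v'\mathbf w$, applied to the sums over the two sides, gives $\mathbf x_a'\hat{\mathbf K}\mathbf x_a\ge2k\mu_a$. The $\mathbf x_a$ are orthonormal, so $\sum_a\mathbf x_a'\hat{\mathbf K}\mathbf x_a\le\sqrt{nB}$. Hence
$$
\frac1n\sum_a\mu_a\le\sqrt{(1-t^2)^2+\frac5{4k}}\le1-\frac1{\sqrt k}+\frac1k.
$$
By convexity, the ordinary edges have total loss at least $n(k-2\sqrt k)$.

Let $\Gamma$ be the sum of $T_e\hat K_e$ over all outlier edges. These edges have loss at least $nk-2\Gamma$. For large $k$, (9) therefore implies
$$
\Gamma\ge nk^{3/4}/3.\tag{10}
$$

*Few labels give a small $\Gamma$.* Let $\bar{\mathbf v}$ be the mean of the ordinary left vectors in a block. For each right point $j$, Jensen's inequality gives $\|\mathbf v_j-\bar{\mathbf v}\|^4\le\frac4k\sum_i(1-\hat K_{ij})^2$, where $i$ runs over the ordinary left points. Under (9), these fourth powers sum to at most $8n$ over all blocks.

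Let $q$ be the number of outlier edges read. On these edges, write $\hat K_{oj}=\mathbf v_o'\bar{\mathbf v}+\mathbf v_o'(\mathbf v_j-\bar{\mathbf v})$. Hölder's inequality gives $\Gamma\le X+q^{3/4}(8n)^{1/4}$, where
$$
X=\sum_{\text{blocks}}\Big(\Big|\sum_{(o,j)\text{ read}}T_{oj}\Big|+\Big|\sum_{(o,j)\text{ unread}}T_{oj}\hat K_{oj}\Big|\Big).
$$
The selected pairs are independent of the outliers and the labels. Given the outliers, $\hat{\mathbf K}$ is independent of the unread random labels. Thus $\mathbb EX\le2n\sqrt k$ and $\mathbb Eq\le Q/(k+1)$.

Suppose that $Q\le m/1000$. With probability at least $0.8$, both $X\le20n\sqrt k$ and $q\le nk/100$. In that case (9) would give $\Gamma\le20n\sqrt k+0.06\,nk^{3/4}$, contradicting (10). The success probability, averaged over our random labeling, is thus at most $0.2+2/\sqrt k<2/3$. ■

## 6. Kernels with Larger Diagonal

In this section we allow $K_{ii}\le\kappa$ with $\kappa>1$. A constraint can now have zero loss while its two vectors form a positive angle, and these angles add up along cycles. Put
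$$
\alpha=\arccos(1/\kappa),\qquad g=\lceil\pi/\alpha\rceil\ge3.
$$
Let $\operatorname{ex}(N,g)$ be the largest number of edges in an $N$-vertex graph with no cycle shorter than $g$.

**Theorem 10** *Let $\kappa>1$ and $d\in\{1,2\}$.*

*(a) Every task with $\mathcal K\subseteq\mathcal K_\kappa$ has a non-adaptive selector with $Q\le\operatorname{ex}(N,g)$ and $\mathbb EF(\hat{\mathbf K})\le c_\kappa F^*$ for all labelings. The constant $c_\kappa$ depends only on $\kappa$.*

*(b) For $\mathcal K=\mathcal K_\kappa$ and $R=0$, there is a pool on which every selector with $Q<\operatorname{ex}(N,g)$ has $\Pr(F(\hat{\mathbf K})\ge1)>0$ for some labeling with $F^*=0$. If $Q<\operatorname{ex}(N,g)/2$, this probability exceeds $1/3$ for some such labeling.*

**Proof** (a) A *routing* consists of a subgraph $S\subseteq E$ with no cycle shorter than $g$ and, for each $e\in E$, a path $\mathcal P_e\subseteq S$ of at most $g-2$ edges joining its endpoints. We require $\mathcal P_e=\{e\}$ when $e\in S$. The *load* of an edge is the number of these paths that contain it.

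Given costs $c_e\ge0$ with sum one, scan $E$ in order of increasing cost. Add $e$ to $S$ unless $S$ already joins its endpoints by at most $g-2$ edges. This gives a routing in which no edge of $\mathcal P_e$ costs more than $e$, so
$$
\sum_fc_f\operatorname{load}(f)=\sum_e\sum_{f\in\mathcal P_e}c_f\le g-2.
$$
By the minimax theorem, some distribution on routings gives every edge expected load at most $g-2$. Draw such a routing and read the labels of $S$. Predict $T_e$ by the product of the labels on $\mathcal P_e$, and minimize the objective with the predicted labels.

For the analysis, write $K_e^*=\kappa\mathbf v_i'\mathbf v_j$ with unit vectors, and let $\ell_e$ be the loss of $\mathbf K^*$ on $e$. If $e$ is mispredicted, then $e$ and $\mathcal P_e$ form a cycle of at most $g-1$ edges whose labels multiply to $-1$.

Following this cycle with signs leads from a unit vector to its negative. So the angles between $\mathbf v_i$ and $T_f\mathbf v_j$, over its edges $f=(i,j)$, sum to at least $\pi$. One of them is at least $\pi/(g-1)>\alpha$, and that edge has loss at least
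$$
\eta=\big(1-\kappa\cos(\pi/(g-1))\big)^d>0.
$$
The number of mispredictions is therefore at most $\eta^{-1}\sum_e(\ell_e+\sum_{f\in\mathcal P_e}\ell_f)$. Its mean is at most $(g-1)F^*/\eta$. Each misprediction changes the objective by at most $(1+\kappa)^d$ anywhere on $\mathcal K_\kappa$. Hence
$$
\mathbb EF(\hat{\mathbf K})\le\big(1+2(1+\kappa)^d(g-1)/\eta\big)F^*.
$$

(b) Take a pool with $m=\operatorname{ex}(N,g)$ edges and no cycle shorter than $g$. The all-positive labeling has zero loss at the all-ones kernel.

The labeling with a single negative edge $e=(a,b)$ also admits zero loss. Indeed, put
$$
\psi_i=\min\{\alpha\operatorname{dist}_{E\setminus e}(a,i),\ \pi-\alpha\},\qquad K_{ij}=\kappa\cos(\psi_i-\psi_j).
$$
Every edge other than $e$ has $K_{ij}\ge1$. Since $\operatorname{dist}_{E\setminus e}(a,b)\ge g-1$ and $(g-1)\alpha\ge\pi-\alpha$, we have $K_e=-1$.

Let $p_0$ and $p_e$ be the probabilities that $H_d(\hat{\mathbf K})\ge1$ on these labelings. A run on the all-positive labeling with loss below one has $\hat K_e>0$ for every $e$. If it did not read $e$, the same run occurs when $e$ is negative, and then has loss at least one. Consequently,
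$$
\frac1m\sum_ep_e\ge(1-p_0)\Big(1-\frac Qm\Big).
$$
If $Q<m$, these probabilities cannot all vanish. If $Q<m/2$, they cannot all be at most $1/3$. ■

Table 1 combines Theorem 10 with the classical values of $\operatorname{ex}(N,g)$ (see Füredi and Simonovits, 2013). For every fixed $g$, one has $\operatorname{ex}(N,g)=\Omega(N^{1+1/(g-2)})$. So the near-linear bounds of Section 4 fail for every fixed $\kappa>1$.

| Diagonal bound | Labels for a finite expected ratio |
|---|---|
| $\kappa\ge2$ | $N(N-1)/2$ |
| $\sqrt2\le\kappa<2$ | $\lfloor N^2/4\rfloor$ |
| $2/\sqrt3\le\kappa<\sqrt2$ | $\Theta(N^{3/2})$ |
| $1/\cos(\pi/8)\le\kappa<2/\sqrt3$ | $\Theta(N^{4/3})$ |

Table 1: Worst-case number of labels as the diagonal bound varies.

The same argument applies to the unmodified SimpleNPKL problem, once $B$ is large enough to admit the ideal kernels $\mathbf{yy}'$ with $\mathbf y\in\{\pm1\}^N$.

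**Corollary 11** *Consider SimpleNPKL with hinge or square hinge loss, $N\ge4$, any Laplacian, $p\ge1$ and $B\ge N^p$. Let the pool be a clique on $\lfloor N/2\rfloor$ points. For every selector with $Q<m/2$, there is a labeling with $F^*\le4N/C$ on which $F(\hat{\mathbf K})\ge1$ with probability greater than $1/3$.*

**Proof** Take the zero-loss kernels from Theorem 10(b) with $\kappa=2$, and extend them by zeros. Each has trace at most $N$, so it satisfies $\operatorname{tr}\mathbf K^p\le N^p$ and $R(\mathbf K)\le4N/C$. The last paragraph of that proof places no restriction on $\hat{\mathbf K}$, so it applies unchanged. ■

## 7. Conclusion

We determined how far constraint selection can go for NPKL with a bounded diagonal. For normalized kernels with square hinge loss, a second round at the uncertain points reduces the worst-case number of labels from about $N/\varepsilon^4$ to about $N/\varepsilon^2$. Further rounds save at most logarithmic factors. With hinge loss, one round is already optimal up to a constant. For larger diagonal bounds, the exact threshold for a finite expected ratio is the extremal function for girth.

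The results count labels and concern the objective value. They do not address running time or clustering accuracy. The powers of $\log N$ in Theorem 7 are large, and we do not know whether they can be removed. The lower bounds use a weak regularizer, and so do not cover the settings $C\le1$, $B\le N$ of the original experiments.
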